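\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\G}{\mathcal G}
\newcommand{\Sh}{\mathcal S}
\newcommand{\Nor}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle_T}

\title{Hawkes Replenishment Policies for Inventory Systems\\ with Independent Random Lead Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
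We consider the classical inventory model with backlogging, Poisson demand of rate $r$ and i.i.d.\ lead times, in which orders can overtake one another. The best base-stock policy has a holding and backlog cost of order $\sqrt r$. Stolyar and Wang showed that $o(\sqrt r)$ is achievable when lead times are exponential. We determine all the laws with finite mean for which this is possible: they are exactly those whose Laplace transform is an outer function. We find the sharp constant in front of $\sqrt r$ for a class containing every infinitely divisible law, and the sharp asymptotics of the minimal mean-square inventory for every law. Base-stock policies are asymptotically optimal only for constant lead times. The sharp constants are approached by policies whose order stream is a Hawkes process, driven by the positive part of a signed combination of finitely many exponential filters. For exponential lead times, we also prove that the optimal cost has exact order $r^{1/3}$.
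\end{abstract}

\section{Introduction}

Goods that are produced in parallel or shipped along different routes need not arrive in the sequence in which they were ordered \cite{RBT,Disney}. This makes deliveries harder to predict. It also gives the buyer an opportunity, since a unit ordered today may arrive soon enough to correct a shortage that has just appeared. To use it, the buyer has to take into account the ages of all outstanding orders, and the state of the control problem has unbounded dimension. This paper determines how much can be gained when demand is large, and obtains the gain with a controller whose dimension does not grow with demand.

\subsection{Random lead times: theory and control}

A base-stock policy keeps the inventory position (net inventory plus outstanding orders) constant. Policies based on the inventory position are optimal for constant lead times \cite{KS}, and for random lead times under assumptions that exclude overtaking \cite{Kaplan,Ehrhardt}. For independent lead times no optimal policy is known in general, and much of the literature evaluates or tunes base-stock rules \cite{Zalkind,RBT,Zipkin}. Disney, Maltz, Wang and Warburton \cite{Disney} showed in a periodic-review model that a proportional ordering rule can give a smaller inventory variance.

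The closest work is by Stolyar and Wang \cite{SW}, whose model we use. Demand is Poisson with rate $r$, each unit has its own lead time, and one minimizes the long-run holding and backlog cost. Base-stock policies cost order $\sqrt r$. Stolyar and Wang let the target number of outstanding orders depend on the net inventory, and prove that the cost becomes $o(\sqrt r)$ for exponential lead times. In that case ages are irrelevant and the state is two-dimensional. For other laws they observe substantial savings in simulations. To our knowledge, three questions have remained open. Which laws allow a cost $o(\sqrt r)$? What is the optimal cost for the other laws? What is its true order in the exponential case?

\subsection{Hawkes replenishment: the big picture}

Our construction comes from the work of Bielecki, Mastrolia and Yan \cite{BMY} on controlled Hawkes processes, which builds on \cite{AE,KT}. They summarize an event history by exponential filters with decay rates $\beta,2\beta,\dots,K\beta$, chosen without reference to the model. Signed combinations of these filters approximate any integrable memory, and a positive part turns the combination into a valid intensity. They use this to approximate a given system on a finite horizon. We use it to design the control: orders are placed with intensity
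\begin{equation}\label{eq:policy}
\lambda_t=\big(\mu-\kappa X_{t-}+\kappa\,\mathbf w\cdot Z_{t-}\big)_+,
\end{equation}
where $X$ is the inventory position and $Z$ collects filters of past demands, orders and deliveries.

Let $L$ be a lead time, with mean $m$, tail $\bar G$, Laplace transform $\hat G$ and essential infimum $\delta$. Let $V_r$ be the optimal cost. The best base-stock cost is asymptotic to $\mathsf c\sqrt{rm}$, with $\mathsf c$ the usual newsvendor constant. Assuming only $m<\infty$, we prove the following.

\begin{itemize}
\item $V_r=o(\sqrt r)$ if and only if $\hat G$ is outer, that is,
\begin{equation}\label{eq:outer}
\log\hat G(1)=\frac1\pi\int_\R\frac{\log|\hat G(i\omega)|}{1+\omega^2}\dd\omega .
\end{equation}
Otherwise $V_r$ has exact order $\sqrt r$ (Theorem~\ref{thm:dichotomy}).
\item If $\hat G$ has no zero in $\{\operatorname{Re}s\ge0\}$, then $V_r/\sqrt r\to\mathsf c\,\sigma_\delta$ (Theorem~\ref{thm:constant}), where, with $0/0=0$,
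\begin{equation}\label{eq:sigmadelta}
\sigma_\delta^2:=m-\int_0^\infty\frac{\bar G(a+\delta)^2}{\bar G(a)}\dd a .
\end{equation}
\item For every law, the minimal mean-square inventory is $(\sigma_\star^2+o(1))r$, where $\sigma_\star$ is the residual of a linear least-squares problem (Theorem~\ref{thm:square}). Unless $L$ is constant, base-stock policies are asymptotically suboptimal for both criteria.
\item For exponential lead times, $V_r\asymp r^{1/3}$ (Proposition~\ref{prop:rate}).
\end{itemize}
When $\hat G$ has zeros and is not outer, we obtain the order of $V_r$ but not its constant.

Condition \eqref{eq:outer} is the minimum-phase condition of linear control, whose role in minimum-variance and cheap control is classical \cite{Astrom,KwS}. That theory does not apply directly here. Orders cannot be negative, they generate the delivery noise themselves, and the lower bounds must cover nonlinear policies whose inventory has only one bounded moment.

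Section~\ref{sec:model} sets up the model. Section~\ref{sec:hawkes} constructs the policies \eqref{eq:policy} and computes their cost. Section~\ref{sec:opt} proves the lower bounds and the main theorems. Section~\ref{sec:ex} treats particular laws.

\section{Mathematical framework and controlled order streams}\label{sec:model}

The primitives are independent: a Poisson demand process $D$ of rate $r$, i.i.d.\ lead times $L,L_1,L_2,\dots$ with distribution function $G=1-\bar G$, and a random seed $U$. We write $\widetilde D_t=D_t-rt$ and $\hat G(s)=\E e^{-sL}$.

\begin{assumption}[Standing assumptions]
We have $\Prob(L>0)=1$ and $m=\E L<\infty$. The cost rate is $\ell(x)=hx^++bx^-$ with $h,b>0$.
\end{assumption}

The system starts empty. Unit $j$ is ordered at time $T_j$ and delivered at time $T_j+L_j$. A \emph{policy} is a rule producing times $0\le T_1\le T_2\le\dots\le\infty$ with $T_j\to\infty$. It decides whether $T_j\le t$ from $U$, the demand up to $t$, and those order and delivery times of units $1,\dots,j-1$ that are at most $t$. Batches are allowed. Set
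\[
O_t=\#\{j:T_j\le t\},\quad R_t=\#\{j:T_j+L_j\le t\},\quad I=R-D,\quad X=O-D,\quad P=O-R .
\]
Thus $I$ is the net inventory, $X$ the inventory position and $P$ the number of outstanding units. Let $\mathcal H_j=\sigma(U,D,L_1,\dots,L_j)$, and let $\mathcal F_t$ be generated by $U$ and the observations up to $t$. Every policy has two properties.
\begin{enumerate}
\item[(P1)] $T_j$ is $\mathcal H_{j-1}$-measurable, and $O_t$ does not depend on the demand after $t$.
\item[(P2)] Given $\mathcal F_t$, the lead times of the outstanding units are independent of each other and of the future demand, and each has law $G$ conditioned to exceed the age of the unit.
\end{enumerate}
The second holds because changing these lead times to any other values that exceed the ages leaves the observations unchanged.

For a process $Y$, put
\[
\av{Y}=\frac1T\E\int_0^TY_t\dd t,\qquad \norm{Y}_{p,T}=\av{|Y|^p}^{1/p},\qquad [Y]_p=\limsup_{T\to\infty}\norm Y_{p,T}.
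\]
The two criteria are $J=\limsup_T\av{\ell(I)}$ and $J^{(2)}=[I]_2^2$. Their infima over all policies are $V_r$ and $V_r^{(2)}$. Throughout, $\Nor$ is an independent standard normal variable and
\[
\mathsf c:=\min_z\E\,\ell(z+\Nor)>0 .
\]
Under a base-stock policy, $P_t$ is asymptotically Poisson with mean $rm$. The best base-stock costs are therefore asymptotic to $\mathsf c\sqrt{rm}$ and $rm$.

Functions and processes on $\R_+$ are extended by zero. We write $(f*\mathrm dO)_t=\int f(t-s)\dd O_s$ and $(\G f)(t)=\int f(t-x)\,G(\mathrm dx)$. By Young's inequality, $\G$ is a contraction for $\norm\cdot_{p,T}$, and $\norm{f*Y}_{p,T}\le\norm f_1\norm Y_{p,T}$. For a function $u(a,L)$ of age and lead time, set
\[
\Xi_t(u)=\sum_{j:\,T_j\le t}u(t-T_j,L_j),\qquad u^\circ(a)=\E\,u(a,L).
\]
Norms of $u$ refer to $\mathrm da\otimes G$, and convolutions act on $a$. Finally, let $u_0(a,L)=\one_{\{L>a\}}-\bar G(a)$ and $g_x=G-G(\cdot-x)$.

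\begin{lemma}\label{lem:basic}
For any policy the following hold.
\begin{enumerate}
\item[(i)] $\E\,\Xi_t(u)=\E(u^\circ*\mathrm dO)_t$ for $u\ge0$. Suppose $\E O_T<\infty$, $\norm u_2<\infty$ and $u^\circ=0$. Then, for a.e.\ $t\le T$, $\Xi_t(u)$ is a sum of $(\mathcal H_j)$-martingale differences with total conditional variance $((u^2)^\circ*\mathrm dO)_t$, and
\[
\norm{\Xi(u)}_{2,T}^2=\int_0^T(u^2)^\circ(a)\,\frac{\E O_{T-a}}T\dd a .
\]
\item[(ii)] $I=\G X-\bar G*\mathrm dD-\Xi(u_0)$.
\item[(iii)] If $[I]_1<\infty$, then $\E O_T/T\to r$, $[P]_1\le rm$, and
\[
[g_x*\mathrm dO-rx]_p\le2[I]_p+2\sqrt{rx},\qquad x>0,\ p\in\{1,2\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (P1), the independence of $L_j$ and $\mathcal H_{j-1}$, and Fubini's theorem. For (ii), note that $R=\G O-\Xi(u_0)$ and $D-\G D=\bar G*\mathrm dD$.

For (iii), $\E R_t$ is nondecreasing and $\int_0^T|\E R_t-rt|\dd t=O(T)$. Comparing $\E R_T$ with its averages over $[(1-\epsilon)T,T]$ and $[T,(1+\epsilon)T]$ gives $\E R_T/T\to r$. By (i), $G(A)\,\E O_{T-A}\le\E R_T\le\E O_T$ for every $A$, so $\E O_T/T\to r$. Also by (i), $\av P\le m\,\E O_T/T$. Finally,
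\[
I_t-I_{t-x}+D_t-D_{t-x}=R_t-R_{t-x}=(g_x*\mathrm dO)_t+\Xi_t(u),
\]
where $u=\one_{\{a-x<L\le a\}}-g_x(a)$ satisfies $u^\circ=0$ and $\norm u_2^2\le\int g_x=x$.
\end{proof}

We need two normal approximations. First, for $f\in L^2(\R_+)$,
\begin{equation}\label{eq:poissonclt}
r^{-1/2}\int_0^\infty f\dd\widetilde D\longrightarrow\norm f_2\,\Nor\quad\text{in the Wasserstein distance }W_1 .
\end{equation}
Indeed, the characteristic functions converge and the variance is constant. The second is a standard consequence of Lindeberg's method.

\begin{lemma}\label{lem:clt}
Let $(\xi_j)$ be martingale differences bounded by $B$, with integrable total conditional variance $\mathsf V$. Let $x$ be integrable and measurable for the initial $\sigma$-field. For every $s\ge0$,
\[
\Big|\E\,\ell\Big(x+\sum_j\xi_j\Big)-\E\,\ell(x+\sqrt s\,\Nor)\Big|\le C_\ell\Big((\E|\mathsf V-s|)^{1/2}+B+(Bs)^{1/3}\Big).
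\]
\end{lemma}

\begin{proof}
Discard $\xi_j$ if the sum of the first $j$ conditional variances exceeds $s$. This rule is predictable. If $\mathsf V'\le s$ is the retained variance, then $\mathsf V-\mathsf V'$ and $s-\mathsf V'$ are both at most $|\mathsf V-s|+B^2$.

Let $F(x,w)=\E\,\ell(x+\sqrt{w+\epsilon^2}\,\Nor)$, so that $|\partial_x^3F|\le C\epsilon^{-2}$. Evaluate $F$ at the current sum and the unused part of $s$. Comparing a retained step of conditional variance $\sigma_j^2$ with $\sigma_j\Nor$ by Taylor's formula shows that it changes $\E F$ by at most $C\epsilon^{-2}B\,\E\sigma_j^2$. These errors add up to at most $C\epsilon^{-2}Bs$. The smoothing, the discarded terms and the unused variance contribute at most $C\epsilon+C(\E|\mathsf V-s|+B^2)^{1/2}$. Optimize over $\epsilon$.
\end{proof}

\section{Finite-Dimensional Hawkes Policies}\label{sec:hawkes}

\subsection{Linear responses and signed exponential sums}

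Call $u$ \emph{causal} if, on $\{L>a\}$, $u(a,L)$ depends only on $a$. Then $\Xi_t(u)$ is known at time $t$. Let $\HH$ be the Hilbert space of pairs $\psi=(v,u)$, where $v\in L^2(\R_+)$ and $u$ is causal and square integrable with $u^\circ=0$. Its norm is given by $\norm\psi^2=\norm v_2^2+\norm u_2^2$. Define
\[
\Lambda(\psi)=v*\mathrm d\widetilde D+\Xi(u).
\]
The first term is $\mathcal H_0$-measurable, hence orthogonal to the second. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:iso}
\norm{\Lambda(\psi)}_{2,T}^2\le\norm\psi^2\max(r,\E O_T/T),\qquad
\lim_{T\to\infty}\norm{\Lambda(\psi)}_{2,T}^2=r\norm\psi^2\ \text{ if }[I]_1<\infty .
\end{equation}
The right shifts $\Sh_x$ in the age variable form a strongly continuous semigroup of isometries of $\HH$. We have $\G=\int\Sh_x\,G(\mathrm dx)$ and $\G\Lambda(\psi)=\Lambda(\G\psi)$. The element $\psi_0=(\bar G,u_0)$ has $\norm{\psi_0}^2=m$, and Lemma~\ref{lem:basic}(ii) becomes
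\begin{equation}\label{eq:I}
I_t=(\G X)_t-\Lambda_t(\psi_0)-r\int_0^t\bar G(a)\dd a .
\end{equation}
If $X$ could follow a constant plus $\Lambda(\psi)$, the fluctuation of $I$ would be $\Lambda(\G\psi-\psi_0)$. This leads to the constant
\[
\sigma_\star:=\inf_{\psi\in\HH}\norm{\psi_0-\G\psi}.
\]
Call $\psi$ \emph{simple} if it is bounded and vanishes for large $a$. Simple elements are dense in $\HH$: truncate $v$ and $u$, then subtract from $u$ its mean over $L$. Fix any $\beta>0$.

\begin{lemma}\label{lem:exp}
Let $(v,u)$ be simple and $\epsilon>0$. There are $K$ and real weights such that
\[
v_K(a)=\sum_{k=1}^Kw^D_ke^{-\beta ka},\qquad
u_K(a,L)=\sum_{k=1}^Kw^O_ke^{-\beta ka}+\one_{\{L\le a\}}\sum_{k,l=1}^Kw^R_{kl}e^{-\beta ka-\beta lL}
\]
satisfy $\norm{v_K-v}_2+\norm{u_K-u}_1+\norm{u_K-u}_2\le\epsilon$. In particular, $\norm{u_K^\circ}_1+\norm{u_K^\circ}_2\le\epsilon$.
\end{lemma}

\begin{proof}
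By causality, $u=\phi(a)+\one_{\{L\le a\}}\chi(a,L)$ with $\phi,\chi$ bounded and compactly supported. By density in $L^1\cap L^2$, we may take $v,\phi,\chi$ continuous with compact support. In the variables $x=e^{-\beta a}$ and $y=e^{-\beta L}$, the function $\chi/(xy)$ extends continuously to $[0,1]^2$. Approximating it uniformly within $\epsilon'$ by a polynomial approximates $\chi$ within $\epsilon'e^{-\beta a}$. The same argument applies to $v/x$ and $\phi/x$. The last claim follows from $u^\circ=0$.
\end{proof}

\subsection{The ordering rule and its online update}

For $1\le k,l\le K$, let $Z_t$ collect the filters
\[
Z^{D,k}_t=\int_{[0,t]}e^{-\beta k(t-s)}\dd D_s,\quad
Z^{O,k}_t=\int_{[0,t]}e^{-\beta k(t-s)}\dd O_s,\quad
Z^{R,k,l}_t=\sum_{T_j+L_j\le t}e^{-\beta k(t-T_j)-\beta lL_j}.
\]
Between events, every filter with first index $k$ decays at rate $\beta k$. A demand adds $1$ to $Z^{D,k}$, an order adds $1$ to $Z^{O,k}$, and a delivery with lead time $L$ adds $e^{-\beta(k+l)L}$ to $Z^{R,k,l}$. As in \cite{BMY}, the update uses observed events only and does not involve $G$. With the weights of Lemma~\ref{lem:exp},
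\[
\mathbf w\cdot Z=v_K*\mathrm dD+\Xi(u_K).
\]

\begin{definition}[Hawkes policy]
Let the seed $U$ be a unit-rate Poisson measure on $\R_+^2$. The Hawkes policy with parameters $(K,\mathbf w,\kappa,\mu)$ orders one unit at time $t$ for each atom $(t,\theta)$ with $\theta\le\lambda_t$, where $\lambda$ is given by \eqref{eq:policy}.
\end{definition}

This is the Poisson embedding of \cite{BM}. Since $\lambda_t\le C(1+D_t+O_t)$, the process $D+O$ is dominated by a linear birth process with immigration. It does not explode and has all moments on bounded intervals. In the filtration that reveals $D$ and $U$ progressively and all the $L_j$ at time $0$, the processes $M^O=O-\int_0^\cdot\lambda_s\dd s$ and $\widetilde D$ are orthogonal martingales.

\subsection{Convergence of the costs}

Replacing $u$ by $u_K$ creates a self-excitation kernel $u_K^\circ$, and the positive part makes the feedback nonlinear. Finite-horizon Gronwall estimates cannot control the resulting long-run averages, so we use two energy inequalities.

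\begin{theorem}[Cost of Hawkes policies]\label{thm:upper}
For every $\eta>0$ there are $K,\mathbf w,\kappa$, independent of $r$, such that, with a suitable baseline $\mu=\mu_r$ for each criterion,
\[
\limsup_{r\to\infty}\frac{J^{(2)}}r\le\sigma_\star^2+\eta,\qquad
\limsup_{r\to\infty}\frac J{\sqrt r}\le\mathsf c\,\sigma_\star+\eta .
\]
\end{theorem}

\begin{proof}
Fix a simple $\psi=(v,u)$, and numbers $z\in\R$, $\kappa\ge1$ and $0<\epsilon\le1/(8\kappa)$. Take $K,\mathbf w$ from Lemma~\ref{lem:exp} and put
\[
N=X-rm-z\sqrt r,\qquad S=\mathbf w\cdot Z-r\int_0^\infty(v_K+u_K^\circ),\qquad W=N-S .
\]
Choose $\mu$ so that $\lambda_t=(r-\kappa W_{t-})_+$, and define
\[
y=\min(r,\kappa W),\qquad e=\kappa W-y\ge0 .
\]
Then $\lambda=r-y$ for a.e.\ $t$, and $e$ is the amount removed by the positive part. The processes $y$ and $W$ have the same sign, and $|y|\le\kappa|W|$. Since $\mathrm dO=(r-y)\dd t+\mathrm dM^O$,
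\begin{equation}\label{eq:S}
S=\Lambda(v_K,u_K-u_K^\circ)+u_K^\circ*\mathrm dM^O-u_K^\circ*y+\varrho,
\end{equation}
where $\varrho_t=-r\int_t^\infty(v_K+u_K^\circ)$ is deterministic and tends to $0$. Below, $r$ is large and $T$ is large depending on $r$. Constants $C$ depend on neither.

\paragraph{Step 1: fluctuations of the order rate.}
Let $Y=\norm y_{2,T}<\infty$ and $B=\norm\psi+2$. Then $\E O_T/T\le r+Y$. As $(v_K,u_K-u_K^\circ)$ is within $\epsilon$ of $\psi$, \eqref{eq:iso} and \eqref{eq:S} give
\begin{equation}\label{eq:S2}
\norm{S-\Lambda(\psi)}_{2,T}\le2\epsilon\sqrt{r+Y}+\epsilon Y+o_T(1),\qquad
\norm S_{2,T}\le B\sqrt{r+Y}+\epsilon Y+o_T(1).
\end{equation}
The process $N$ jumps by $+1$ at rate $\lambda$ and by $-1$ at rate $r$. The drift of $N^2$ is thus $-2Ny+2r-y$. Since $\E N_T^2\ge0$, we get $\av{Ny}\le r+Y/2+o_T(1)$. Also $y^2\le\kappa Wy=\kappa(Ny-Sy)$. Using $\kappa\epsilon\le1/8$,
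\[
\tfrac78Y^2\le\kappa\big(2r+Y+BY\sqrt{r+Y}\big).
\]
If $Y>r$, this bounds $Y$ by a constant, which is impossible for large $r$. So $Y\le r$, and the same inequality yields
\begin{equation}\label{eq:Y}
Y\le4\kappa B\sqrt r .
\end{equation}
Consequently, for every bounded integrable $q$ on $\R_+$,
\begin{equation}\label{eq:q}
\Big\|q*\mathrm dO-r\int q\Big\|_{2,T}\le\norm q_1Y+\norm q_2\sqrt{2r}+o_T(1)\le C_q\sqrt r .
\end{equation}

\paragraph{Step 2: the effect of the positive part.}
A martingale $M$ started at $0$, with jumps bounded by $b_0$, satisfies $\E M_\infty^4\le C(\E\langle M\rangle_\infty^2+b_0^4)$ \cite{Burk}. Apply this to $v_K*\mathrm d\widetilde D$, $\Xi(u_K-u_K^\circ)$ and $u_K^\circ*\mathrm dM^O$ at each fixed time. By \eqref{eq:Y} and \eqref{eq:q}, their brackets have $\norm\cdot_{2,T}$ at most $Cr$. Hence
\begin{equation}\label{eq:S4}
\norm S_{4,T}\le C\sqrt r+\epsilon\norm y_{4,T}.
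\end{equation}
The drift of $N^4$ is at most $-4N^3y+C(1+N^2)(r+|y|)$. Distinguishing whether $|S|\le|W|/2$ or not shows that $N^3y\ge(\frac18|W|^3-2|S|^3)|y|$. Thus $A:=\av{|W|^3|y|}<\infty$ satisfies
\begin{equation}\label{eq:A}
A\le16\av{|S|^3|y|}+C\av{(1+W^2+S^2)(r+|y|)}.
\end{equation}
We have $\norm y_{4,T}^4\le\kappa^3A$. By \eqref{eq:S4} and H\"older's inequality, the first term in \eqref{eq:A} is at most $Cr^{3/2}A^{1/4}+64(\kappa\epsilon)^3A$. On $\{e>0\}$ we have $y=r$ and $W>r/\kappa$, so
\begin{equation}\label{eq:clip}
\av{W^2\one_{\{e>0\}}}\le\kappa A/r^2 .
\end{equation}
Elsewhere $W=y/\kappa$. The other terms in \eqref{eq:A} are therefore controlled by
\begin{gather*}
r\av{W^2}\le Cr^2+\kappa A/r,\qquad \av{W^2|y|}\le A^{2/3}Y^{1/3},\\
r\av{S^2}\le Cr^2,\qquad \av{S^2|y|}\le C(r+A^{1/2})\sqrt r .
\end{gather*}
Altogether,
\[
A\le A/8+C\big(r^2+r^{3/2}A^{1/4}+r^{1/2}A^{1/2}+r^{1/6}A^{2/3}+A/r\big),
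\]
so $A\le Cr^2$. Since $e\le\kappa W\one_{\{e>0\}}$, \eqref{eq:clip} gives $[e]_2\le C$.

\paragraph{Step 3: tracking of the linear response.}
With $M=M^O-\widetilde D$, we have $\mathrm dN=\kappa(S-N)\dd t+e\dd t+\mathrm dM$. Put $\rho_\kappa(t)=\kappa\exp(-\kappa t)$. Solving this linear equation,
\[
N=\rho_\kappa*S+\kappa^{-1}\big(\rho_\kappa*e+\rho_\kappa*\mathrm dM+N_0\rho_\kappa\big).
\]
The martingale term has $[\kappa^{-1}\rho_\kappa*\mathrm dM]_2^2\le3r/(2\kappa)$. By \eqref{eq:iso}, \eqref{eq:S2}, \eqref{eq:Y} and Step 2,
\[
\limsup_{r\to\infty}r^{-1/2}[N-\Lambda(\psi)]_2\le\eta':=3\epsilon+4B\kappa\epsilon+2\norm{\rho_\kappa*\psi-\psi}+2\kappa^{-1/2}.
\]
For fixed $\psi$, we can make $\eta'$ arbitrarily small by choosing first $\kappa$ and then $\epsilon$.

\paragraph{Step 4: the two costs.}
Write $\G\psi-\psi_0=(f,\xi)$ and let $\sigma$ be its norm. By \eqref{eq:I}, up to a bounded deterministic function tending to $0$,
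\[
I=z\sqrt r+f*\mathrm d\widetilde D+\Xi(\xi)+\G\big(N-\Lambda(\psi)\big).
\]
With $z=0$, \eqref{eq:iso} and \eqref{eq:Y} give $\limsup_rJ^{(2)}/r\le(\sigma+\eta')^2$.

The function $\xi$ is bounded, and $q=(\xi^2)^\circ$ is bounded and integrable. By Lemmas~\ref{lem:basic}(i) and~\ref{lem:clt} and by \eqref{eq:q}, replacing $\Xi_t(\xi)$ with $\sqrt r\norm\xi_2\Nor$ changes the time average of $\E\,\ell(z\sqrt r+f*\mathrm d\widetilde D+\Xi(\xi))$ by $O(r^{1/3})$. The variable $(f*\mathrm d\widetilde D)_t$ has the law of $\int_0^tf\dd\widetilde D$. Letting $T\to\infty$ and then using \eqref{eq:poissonclt},
\[
\limsup_{r\to\infty}J/\sqrt r\le\E\,\ell(z+\sigma\Nor)+\max(h,b)\,\eta' .
\]
For the best $z$, the first term equals $\mathsf c\,\sigma$. As simple elements are dense, $\sigma$ can be taken arbitrarily close to $\sigma_\star$.
\end{proof}

\section{Optimality and the Minimum-Phase Condition}\label{sec:opt}

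\subsection{The inner factor of the lead-time law}

We use the following classical facts \cite{Lax,Hoffman,Garnett}. The Laplace transform identifies $L^2(\R_+)$ with the Hardy space $H^2$ of the right half-plane. There is a factorization $\hat G=\Theta\,\hat G_{\rm out}$, unique up to unimodular constants, with $\Theta$ inner and $\hat G_{\rm out}$ bounded and outer. The closure of $\hat GH^2$ is $\Theta H^2$. The factor $\Theta$ is constant if and only if \eqref{eq:outer} holds. It is the product of an exponential $e^{-cs}$ with $c\ge0$, a Blaschke product over the zeros of $\hat G$, and a singular factor. Since $\hat G$ is continuous up to the imaginary axis, the measure of the singular factor is carried by the zeros of $\hat G$ on that axis.

\begin{proposition}\label{prop:sigma}
\begin{enumerate}
\item[(i)] If $L$ is not constant, then $\sigma_\star^2<m$.
\item[(ii)] If $\hat G$ is outer, then $\sigma_\star=0$.
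\item[(iii)] If $\hat G$ has no zero in $\{\operatorname{Re}s\ge0\}$, then $\sigma_\star=\sigma_\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $\psi=(e^{-a},0)$. The inner product of $\psi_0$ and $\G\psi$ is $\E\int_0^\infty\bar G(L+a)e^{-a}\dd a$. It is positive when $L$ is not constant, so $\sigma_\star<\norm{\psi_0}$.

In (ii) and (iii) we may take $\Theta=e^{-cs}$, with $c=0$ in (ii). The closure of $\G L^2(\R_+)$ is then $L^2(c,\infty)$. Every $\G v$ vanishes on $(0,\delta)$, and $\G e^{-a}$ is positive on $(\delta,\infty)$. Hence $c=\delta$.

We claim that the closure of $\G\HH$ is $\Sh_\delta\HH$. One inclusion follows from $L\ge\delta$. For the other, let $\psi$ be simple. The map $k\mapsto k*\psi$ is bounded from $L^2(\R_+)$ to $\HH$, and $(\G k)*\psi=\G(k*\psi)$. So $k*\psi$ lies in the closure of $\G\HH$ for every $k\in L^2(\delta,\infty)$. Taking $k=\epsilon^{-1}\one_{(\delta,\delta+\epsilon)}$ with $\epsilon\to0$ proves the claim.

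It follows that $\sigma_\star^2=m-\norm{\Sh_\delta^*\psi_0}^2$. The adjoint $\Sh_x^*$ shifts $(v,u)$ to the left by $x$ and then, on $\{L>a\}$, replaces $u(a+x,L)$ by its conditional mean given $L>a$. With $p(a)=\bar G(a+\delta)/\bar G(a)$,
\[
\Sh_\delta^*\psi_0=\big(\bar G(a+\delta),\ p(a)\one_{\{L>a\}}-\bar G(a+\delta)\big),\qquad \norm{\Sh_\delta^*\psi_0}^2=\int_0^\infty p^2\bar G .
\]
This gives \eqref{eq:sigmadelta}, which vanishes when $\delta=0$.
\end{proof}

The cost $J$ controls only $\E|I_t|$. To bound it from below we need an \emph{integrable} function orthogonal to the range of $\G$. If $\hat G(s_0)=0$ with $\operatorname{Re}s_0>0$, then $\operatorname{Re}e^{-s_0t}$ is such a function. The next lemma covers all inner factors; see \cite{DK} for related results on smooth functions orthogonal to $\Theta H^2$.

\begin{lemma}\label{lem:dual}
If $\hat G$ is not outer, there is a nonzero real $f\in L^1(\R_+)$ such that $\E f(s+L)=0$ for a.e.\ $s\ge0$.
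\end{lemma}

\begin{proof}
Let $g=\G e^{-a}$, the density of $L$ plus an independent standard exponential variable. We have $g\le1$, $tg(t)\le m+1$ and $\int tg=m+1$. Hence $\int(1+t^2)g^2<\infty$. Write $\hat g=\hat G/(1+s)=\Theta\hat k$, with $\hat k$ outer and $k\in L^2(\R_+)$.

Multiplication by $\Theta$ is a causal isometry of $L^2(\R_+)$. Therefore $\int_0^tg^2\le\int_0^t|k|^2$, with equality at $t=\infty$; this is Robinson's energy-delay inequality \cite{Robinson}. Integrating the resulting inequality between the tails gives $\int(1+t^2)|k|^2<\infty$.

The boundary functions $A(\omega)=\hat g(i\omega)$ and $B(\omega)=\hat k(i\omega)$ thus belong to $W^{1,2}(\R)$, and $|A|=|B|$. Almost everywhere,
\[
F:=\Theta\bar B=\frac{2A\bar B^2}{|A|^2+|B|^2}.
\]
The right side is a Lipschitz function of $(A,B)$, since it is positively homogeneous of degree one and smooth off the origin. So $F\in W^{1,2}(\R)$, and $F$ is the Fourier transform of some $f_0\in L^1\cap L^2(\R)$. Let $f=f_0\one_{\R_+}$.

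If $f=0$, then $\bar F=B/\Theta$ lies in $H^2$. The nonconstant inner function $\Theta$ would then divide the outer function $\hat k$, which is impossible. For $v\in L^2(\R_+)$, Plancherel's theorem gives
\[
\int_0^\infty\overline{v(s)}\,\E f(s+L)\dd s=\int_\R f_0\,\overline{\G v}=\frac1{2\pi}\int_\R\overline{B\,\hat G_{\rm out}\,\hat v}\dd\omega=0,
\]
because a product of two $H^2$ functions integrates to zero over the axis. Take the real or the imaginary part of $f$.
\end{proof}

\subsection{Mean-square inventory}

\begin{theorem}\label{thm:square}
For every lead-time law, $V^{(2)}_r\ge r\sigma_\star^2$ for all $r>0$, and $V_r^{(2)}/r\to\sigma_\star^2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, only the inequality remains. Take a policy with $[I]_2<\infty$.

\paragraph{Step 1: $[X]_2$ is finite.}
Choose $A$ with $G(A)\ge1/2$. Then $O_{t-A}-O_{t-2A}\le2(g_{2A}*\mathrm dO)_t$, so $[O-O_{\cdot-A}]_2<\infty$ by Lemma~\ref{lem:basic}(iii). Moreover,
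\[
(\bar G*\mathrm dO)_t\le\sum_{k\ge0}\bar G(kA)\,(O_{t-kA}-O_{t-(k+1)A}),\qquad\sum_{k\ge0}\bar G(kA)<\infty .
\]
Since $X=I+\bar G*\mathrm dO+\Xi(u_0)$, the claim follows.

\paragraph{Step 2: a statistic that ordering cannot offset.}
Let $\psi$ be the projection of $\psi_0$ onto $(\G\HH)^\perp$. Then $\norm\psi=\sigma_\star$ and $\int\Sh_x^*\psi\,G(\mathrm dx)=0$. For $x\ge0$ and a.e.\ $t$,
\[
\E[\Lambda_{t+x}(\psi)\mid\mathcal F_t]=\Lambda_t(\Sh_x^*\psi).
\]
Indeed, later demands and later orders contribute zero mean, and (P2) applies to the outstanding units. Therefore
\begin{align*}
\av{\G X\cdot\Lambda(\psi)}
&=\int G(\mathrm dx)\,\frac1T\E\int_0^{(T-x)^+}X_t\,\Lambda_t(\Sh_x^*\psi)\dd t\\
&=-\int G(\mathrm dx)\,\frac1T\E\int_{(T-x)^+}^TX_t\,\Lambda_t(\Sh_x^*\psi)\dd t .
\end{align*}
By \eqref{eq:iso}, the quantity $T^{-1}\E\int_{(T-x)^+}^T\Lambda_t(\Sh_x^*\psi)^2\dd t$ tends to $0$ for each $x$ and is bounded uniformly in $x$ for large $T$. The Cauchy--Schwarz inequality, Step 1 and dominated convergence give $\av{\G X\cdot\Lambda(\psi)}\to0$.

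As $\Lambda(\psi)$ is centered, \eqref{eq:I} and the polarized form of \eqref{eq:iso} yield $\av{I\,\Lambda(\psi)}\to-r\sigma_\star^2$. Hence $r\sigma_\star^2\le[I]_2\sqrt r\,\sigma_\star$.
\end{proof}

\subsection{Holding and backlog cost}

\begin{theorem}[Order of the optimal cost]\label{thm:dichotomy}
If $\hat G$ is outer, then $V_r=o(\sqrt r)$. Otherwise,
\[
0<\liminf_{r\to\infty}V_r/\sqrt r\le\limsup_{r\to\infty}V_r/\sqrt r\le\mathsf c\,\sigma_\star .
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:sigma}(ii). Suppose that $\hat G$ is not outer, take $f$ from Lemma~\ref{lem:dual}, and set
\[
\chi(s)=\int_0^\infty f(s+a)\bar G(a)\dd a=\E\int_s^{s+L}f=\int_s^\infty f .
\]
The last equality uses $\E f(\cdot+L)=0$. The first expression shows that $\chi\in L^1\cap L^\infty$, and the last that $\chi\ne0$. Fix a policy with $[I]_1<\infty$.

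\paragraph{Step 1: truncation of the policy.}
By Lemma~\ref{lem:basic}(iii), there are arbitrarily large $T$ with $\E|I_T|+\E P_T\le C_0:=[I]_1+rm+1$. Fix such a $T$, and change the policy after $T$ so that it orders one unit at each demand. For $t\ge T$ we then have $X_t=X_T$ and $\E P_t\le C_0+rm$. Thus $\E|I_t|\le C_1:=2C_0+rm$ for $t\ge T$. Also, $\E|X_t|$ and $\E|\Xi_t(u_0)|\le2\E P_t$ are bounded on $\R_+$, which justifies the uses of Fubini's theorem below.

\paragraph{Step 2: resampling the future demand.}
Fix $t$. Let $D'$ agree with $D$ on $[0,t]$ and continue as an independent Poisson process. Run the policy on $D'$ with the same seed and lead times, and let $\Delta$ denote the difference between the two runs. By (P1), $\Delta X=0$ on $[0,t]$, so
\[
\int_0^\infty f(a)(\G\Delta X)_{t+a}\dd a=\int_0^\infty\Delta X_{t+s}\int f(s+x)\,G(\mathrm dx)\dd s=0 .
\]
Lemma~\ref{lem:basic}(ii) now gives
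\[
\int_0^\infty f(a)\,\Delta I_{t+a}\dd a=-\int_0^\infty\chi(s)\dd\Delta D_{t+s}-\int_0^\infty f(a)\,\Delta\Xi_{t+a}(u_0)\dd a .
\]
By (P1), the last term has mean zero given $(D,D')$. The two runs have the same law, so Jensen's inequality yields
\[
\gamma_r:=\E\Big|\int_0^\infty\chi(s)\dd\Delta D_{t+s}\Big|\le2\int_0^\infty|f(a)|\,\E|I_{t+a}|\dd a .
\]

\paragraph{Step 3: averaging.}
The number $\gamma_r$ depends neither on $t$ nor on the policy. Averaging over $t\in[0,T]$,
\[
\gamma_r\le2\norm f_1\norm I_{1,T}+\frac{2C_1}T\int_0^T\int_t^\infty|f(a)|\dd a\dd t .
\]
The truncation does not affect $\norm I_{1,T}$. Letting $T\to\infty$ gives $\gamma_r\le2\norm f_1[I]_1$. By \eqref{eq:poissonclt}, $\gamma_r/\sqrt r\to2\norm\chi_2/\sqrt\pi>0$. Since $J\ge\min(h,b)[I]_1$, the lower bound follows.
\end{proof}

\begin{theorem}[Sharp constant]\label{thm:constant}
If $\hat G$ has no zero in $\{\operatorname{Re}s\ge0\}$, then $V_r/\sqrt r\to\mathsf c\,\sigma_\delta$, with $\sigma_\delta$ given by \eqref{eq:sigmadelta}.
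\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:sigma}(iii). For the lower bound, take any sequence $r\to\infty$ and policies with $J=O(\sqrt r)$.

\paragraph{Step 1: good policies order at a nearly constant rate.}
For $q\in L^1(\R)$ vanishing on some left half-line, let
\[
n(q)=\limsup_{r\to\infty}r^{-1}\Big[q*\mathrm dO-r\int q\Big]_1 .
\]
This is a translation-invariant seminorm. By Lemma~\ref{lem:basic}(iii), $n(q)\le2\norm q_1$ and $n(g_x)=0$ for all $x>0$. The Fourier transforms $\hat G(i\omega)(1-e^{-i\omega x})/(i\omega)$ of the $g_x$ have no common zero. By Wiener's Tauberian theorem \cite[Chapter~9]{Rudin}, the translates of the $g_x$ therefore span a dense subspace of $L^1(\R)$. Hence $n\equiv0$.

\paragraph{Step 2: the noise over a period $\delta$ cannot be corrected.}
Units ordered after $t$ arrive after $t+\delta$. By (P2),
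\[
I_{t+\delta}=x_t-(\widetilde D_{t+\delta}-\widetilde D_t)+\sum_j\xi_j ,
\]
where $x_t$ is $\mathcal F_t$-measurable and the sum runs over the units outstanding at $t$. Given $\mathcal F_t$ and $D$, the $\xi_j$ are independent centered Bernoulli variables. With $p(a)=\bar G(a+\delta)/\bar G(a)$, their total conditional variance is
\[
\mathsf V_t=\Xi_t\big(p(a)(1-p(a))\one_{\{L>a\}}\big).
\]
Let $q=p(1-p)\bar G$, so that $\int q=\sigma_\delta^2-\delta$. Lemma~\ref{lem:basic} gives $[\mathsf V-q*\mathrm dO]_1\le\sqrt{rm}$. By Step 1, $[\mathsf V-r\int q]_1=o(r)$.

By Lemma~\ref{lem:clt} and \eqref{eq:poissonclt}, we may replace the two noise terms by normal variables with variances $r\int q$ and $r\delta$, independent of each other and of $x_t$. This changes the time-averaged cost by $o(\sqrt r)$. Thus
\[
J\ge\min_x\E\,\ell(x+\sigma_\delta\sqrt r\,\Nor)-o(\sqrt r)=\mathsf c\,\sigma_\delta\sqrt r-o(\sqrt r).\qedhere
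\]
\end{proof}

\begin{remark}[Base-stock policies]
If $L$ is constant, then $\sigma_\star^2=\sigma_\delta^2=m$. Otherwise $\sigma_\star^2<m$ by Proposition~\ref{prop:sigma}(i). For either criterion, base-stock policies are therefore asymptotically optimal if and only if the lead time is constant.
\end{remark}

\section{Illustrations}\label{sec:ex}

We first look below the scale $\sqrt r$.

\begin{proposition}\label{prop:rate}
If $G(x)\le Cx^\alpha$ near $0$ for some $\alpha>0$, then $V_r\ge c\,r^{\alpha/(1+2\alpha)}$ for some $c>0$ and all large $r$. For exponential lead times, $V_r\asymp r^{1/3}$.
\end{proposition}

\begin{proof}
Take a policy with $[I]_1<\infty$ and $\tau>0$. Write $I_{t+\tau}=x_t-(D_{t+\tau}-D_t)+R'_t$, where $R'_t$ counts the units both ordered and delivered in $(t,t+\tau]$. By (P1), $x_t$ is independent of $D_{t+\tau}-D_t$. By Lemma~\ref{lem:basic}, $[R']_1\le r\int_0^\tau G$. For large $r\tau$ and small $\tau$,
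\[
[I]_1\ge\min_x\E|D_\tau-x|-r\int_0^\tau G\ge\tfrac12\sqrt{r\tau}-Cr\tau^{1+\alpha}.
\]
Taking $\tau=\epsilon r^{-1/(1+2\alpha)}$ with $\epsilon$ small proves the lower bound.

Now let $L$ be exponential, with mean $1$ after a change of time unit. Set $\theta=\lceil r^{2/3}\rceil$, $p_-=\lfloor r\rfloor-\theta$ and $p_+=\lceil r\rceil+\theta$. Take $r$ so large that $2\theta+1\le p_-$ and $p_+\le2r$. At time $0$ and after each event, order just enough to have $P\ge p_+$ if $I\le0$, and $P\ge p_-$ if $I>0$. Then $(I,P)$ is a Markov chain with $p_-\le P\le p_+$ and total jump rate at most $3r$. Put
\[
Q=P-p_-,\qquad\Gamma=I+\frac{Q(Q+1)}{2p_-},\qquad\gamma=\frac{(2\theta+1)(2\theta+2)}{2p_-},
\]
so that $I\le\Gamma\le I+\gamma$.

If $I\ge2$, a demand changes $\Gamma$ by $-1$ and a delivery changes it by $1-Q/p_-\in[0,1]$. The drift of $\Gamma$ is then $-r+P(1-Q/p_-)\le p_--r\le-\theta$. If $I\le1$, then $F:=(\Gamma-\gamma-2)^+$ is zero before and after the next jump. So the drift of $F^2$ is always at most $-2\theta F+3r$. Likewise, since $P=p_+$ when $I\le0$, the drift of $(I^-)^2$ is at most $-2\theta I^-+3r$. Dynkin's formula gives
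\[
[I]_1\le\gamma+2+[F]_1+[I^-]_1\le\gamma+2+3r/\theta=O(r^{1/3}).\qedhere
\]
\end{proof}

\paragraph{Erlang, lognormal and power-law lead times.}
An infinitely divisible law has $\hat G=e^{-\Psi}$ with $\Psi$ finite on the closed half-plane, so Theorem~\ref{thm:constant} applies. This covers the gamma, lognormal, inverse Gaussian and Pareto laws and their translates \cite{SvH}. For all of them, $V_r=o(\sqrt r)$ exactly when $\delta=0$. For an Erlang law with $k$ phases, Proposition~\ref{prop:rate} adds the bound $V_r\ge c\,r^{k/(2k+1)}$.

\paragraph{A minimal transit time.}
Let $L$ be $\delta$ plus an exponential variable with mean $\vartheta$. Evaluating \eqref{eq:sigmadelta} gives
\[
\lim_{r\to\infty}\frac{V_r}{\sqrt r}=\mathsf c\,\sqrt{\delta+\frac\vartheta2\big(1-e^{-2\delta/\vartheta}\big)} .
\]
When $\delta$ is $10\%$, $25\%$ or $50\%$ of the mean lead time, the optimal cost is asymptotically $44\%$, $66\%$ or $85\%$ of the best base-stock cost.

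\paragraph{A threshold for delayed shipments.}
Suppose that each unit has a standard exponential transit time and, with probability $q<1$, is held for one extra unit of time. Then
\[
\hat G(s)=\frac{1-q+qe^{-s}}{1+s}.
\]
For $q\le1/2$, both $1-q+qe^{-s}$ and $1/(1+s)$ have positive real part in the open half-plane, so they are outer \cite{Garnett} and $V_r=o(\sqrt r)$. For $q>1/2$, $\hat G$ vanishes at $\log\frac q{1-q}+i\pi$ and $V_r\asymp\sqrt r$. The density of $L$ is positive on the whole half-line in both cases. The possibility of arbitrarily fast deliveries is therefore not enough to beat the square-root law.

\begin{thebibliography}{99}\small
\bibitem{AE} E. Abi Jaber and O. El Euch. Multifactor approximation of rough volatility models. \emph{SIAM J. Financial Math.} 10, 2019.
\bibitem{Astrom} K. J. \AA str\"om. \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.
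\bibitem{BMY} T. R. Bielecki, T. Mastrolia and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.
\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{Burk} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{Disney} S. M. Disney, A. Maltz, X. Wang and R. D. H. Warburton. Inventory management for stochastic lead times with order crossovers. \emph{European J. Oper. Res.} 248, 2016.
\bibitem{DK} K. Dyakonov and D. Khavinson. Smooth functions in star-invariant subspaces. \emph{Contemp. Math.} 393, 2006.
\bibitem{Ehrhardt} R. Ehrhardt. $(s,S)$ policies for a dynamic inventory model with stochastic lead times. \emph{Oper. Res.} 32, 1984.
\bibitem{Garnett} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.
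\bibitem{Hoffman} K. Hoffman. \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, 1962.
\bibitem{Kaplan} R. S. Kaplan. A dynamic inventory model with stochastic lead times. \emph{Management Sci.} 16, 1970.
\bibitem{KS} S. Karlin and H. Scarf. Inventory models of the Arrow--Harris--Marschak type with time lag. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
\bibitem{KT} M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.
\bibitem{KwS} H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. \emph{IEEE Trans. Automat. Control} 17, 1972.
\bibitem{Lax} P. D. Lax. Translation invariant spaces. \emph{Acta Math.} 101, 1959.
\bibitem{Robinson} E. A. Robinson. \emph{Random Wavelets and Cybernetic Systems}. Griffin, 1962.
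\bibitem{RBT} L. W. Robinson, J. R. Bradley and L. J. Thomas. Consequences of order crossover under order-up-to inventory policies. \emph{Manuf. Serv. Oper. Manag.} 3, 2001.
\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.
\bibitem{SvH} F. W. Steutel and K. van Harn. \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.
\bibitem{SW} A. L. Stolyar and Q. Wang. Exploiting random lead times for significant inventory cost savings. \emph{Oper. Res.} 70, 2022.
\bibitem{Zalkind} D. Zalkind. Order-level inventory systems with independent stochastic leadtimes. \emph{Management Sci.} 24, 1978.
\bibitem{Zipkin} P. H. Zipkin. \emph{Foundations of Inventory Management}. McGraw-Hill, 2000.
\end{thebibliography}

\end{document}
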